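# The Safety Factor in Weak Verification of Ill-Posed Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite programming, ill-posed problems, a posteriori error bounds, facial reduction, singularity degree, graph partitioning

**AMS Subject classification:** primary 90C22, secondary 65G20, 90C31

## Abstract

Jansson's weak verification encloses the optimal value of a semidefinite program under the hypothesis that some optimal solution is at most $\mu$ times as large as the computed one. If the optimum is not attained, this hypothesis is false for every $\mu$. We ask whether the enclosure is correct nevertheless, and for which $\mu$.

Let the dual optimal value be finite, and let $q$ be the maximum singularity degree of the primal constraints. Consider approximations with a positive semidefinite primal part, a feasible dual part, and complementarity that is small compared with the weighted residual. We prove that every $\mu>2^q$ gives a correct enclosure of the dual optimal value once these approximations are sufficiently accurate. The required accuracy depends on the problem, but the factor depends only on $q$, and it is sharp for every $q\ge1$. For finite optimal value and zero duality gap we obtain an error bound without dual feasibility. For the equicut relaxation along infeasible central paths, the critical factor is exactly 2 for almost all edge weights for which the relaxation is not exact.

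## 1 Introduction

A small residual says little about the optimal value of a semidefinite program unless the size of the multipliers is known. Consider the pair

$$
\begin{aligned}
f_p^*&:=\inf\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\succeq0\},\\
f_d^*&:=\sup\Big\{b^Ty:\ D(y):=C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.
\end{aligned}\tag{1}
$$

If $X\succeq0$ has residuals $r_i=b_i-\langle A_i,X\rangle$, then every dual feasible $y'$ satisfies

$$b^Ty'\le\langle C,X\rangle+\sum_{i=1}^m y_i'r_i.\tag{2}$$

Bounds for a dual optimal solution therefore yield an upper bound for $f_d^*$. Jansson [7] built a termination criterion and verified error bounds for ill-posed problems on this principle; see Neumaier and Shcherbina [10] for linear programming. When no bounds are known, he multiplies the computed solution $y$ by a safety factor $\mu$, which gives

$$\overline f:=\langle C,X\rangle+\mu\sum_{i=1}^m|y_ir_i|.\tag{3}$$

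He calls this *weak verification* and uses $\mu=10$.

The usual justification of (3) is that the computed solution has the right order of magnitude. By compactness, this presupposes that the dual optimum is attained. Ill-posed problems often have no dual optimal solution, and Theorem 3 below shows that this is typical for inexact instances of the graph partitioning relaxation treated in [7]. Is (3) still an upper bound when its hypothesis fails, and how large must $\mu$ be?

We answer this question for sufficiently accurate approximations. Suppose that $f_d^*$ is finite, $y$ is dual feasible, and $\langle X,D(y)\rangle$ is small compared with $\sum|y_ir_i|$. Then every $\mu>2^q$ suffices, where $q$ is the length of the longest facial reduction sequence of the primal constraints. For $q\ge1$ this threshold is sharp. In this sense $\mu=10$ is safe for $q\le3$, and it fails for a problem with five equations. We also find the sharp factor when the complementarity is not negligible. For problems with finite optimal value and zero duality gap, we bound the error without assuming dual feasibility. The accuracy from which these statements hold depends on the problem, so they do not certify an individual computation.

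The closest earlier results are Hölder error bounds. Sturm [16] proved that, on bounded sets, the distance to a feasible semidefinite system is at most a constant times the residual to the power $2^{-d}$, where $d$ is the singularity degree. Nishijima, Li and Lourenço [11] express the constant in terms of a facial reduction of the problem. Sremac, Woerdeman and Wolkowicz [15] derive lower bounds for the forward error, and Pataki [12] shows how far forward and backward errors can differ. The limits of regularized optimal values are studied by Tsuchiya et al. [17].

Our estimates are linear in a computable quantity. In this they resemble the Bochnak–Łojasiewicz inequality $|f(x)-f(0)|\le c\|x\|\|\nabla f(x)\|$ for analytic germs [3]. Here, however, the solutions may diverge, and the point is the value of the constant. Sturm's exponent suggests the factor $2^d$, but Section 2 shows that this is not enough.

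Several ingredients of the proof have predecessors. The connection between divergent solutions and facial reduction is known from Lourenço, Muramatsu and Tsuchiya [9] and from Pataki and Touzov [13]. Midpoint relations between the exponents of matrix entries underlie tropical spectrahedra [1]. Lemma 4 adapts a determinant argument for Freiman isomorphisms; compare Konyagin and Lev [8]. The examples use repeated squaring, as do those of Khachiyan (see [13]) and Sturm [16].

Section 2 contains the extremal example. Section 3 derives the main theorems from one limit inequality, which is proved in Section 4. Sections 5 and 6 treat interior point iterates and graph partitioning, and Section 7 concludes.

## 2 Example

Let $q\ge1$ and $N=2^q$. The dual problem has the variables $z,y_1,\dots,y_q$ and reads

$$
\sup\ -z\quad\text{s.t.}\quad
\begin{pmatrix}z&y_{k-1}\\y_{k-1}&y_k\end{pmatrix}\succeq0\quad(k=1,\dots,q),\qquad y_0:=1.\tag{4}
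$$

The primal problem minimizes $2(X_1)_{12}$ over positive semidefinite $2\times2$ blocks $X_1,\dots,X_q$ subject to

$$
\sum_{k=1}^q(X_k)_{11}=1,\qquad (X_k)_{22}+2(X_{k+1})_{12}=0\quad(k<q),\qquad (X_q)_{22}=0.
$$

Working backwards from the last equation, we see that all off-diagonal entries vanish. Hence $f_p^*=0$. For every $z>0$ the choice $y_k=z^{1-2^k}$ is dual feasible, while $z=0$ is impossible. Thus $f_d^*=0$ is not attained. The primal feasible set is compact and the dual problem is strictly feasible.

For $\zeta>0$ and $t\ge1$ we take the approximation

$$
X_k=\frac{2^{-k}N}{N-1}\,v_kv_k^T,\quad v_k=\begin{pmatrix}1\\-\zeta^{2^{k-1}}\end{pmatrix},\qquad z=t\zeta,\quad y_k=z^{1-2^k}.\tag{5}
$$

All primal equations hold exactly except the last one, whose residual is $\zeta^N/(N-1)$. The two objective values and the weighted residual $T=\sum|y_ir_i|$ are

$$
\widetilde f_p=-\frac{N\zeta}{N-1},\qquad\widetilde f_d=-t\zeta,\qquad T=\frac{t^{1-N}\zeta}{N-1}.
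$$

The complementarity is $G=\langle X,D(y)\rangle=\widetilde f_p-\widetilde f_d+T$. Therefore, for every $\zeta$,

$$
\frac{f_d^*-\widetilde f_p}{T}=Nt^{N-1},\qquad\frac GT=(N-1)t^N-Nt^{N-1}+1.\tag{6}
$$

Table 1 lists the exact values for $t=1$, where $G=0$.

*Table 1: The approximation (5) with $t=1$, and the bound (3) with $\mu=10$.*

| $q$ | residual | $\widetilde f_p$ | $\widetilde f_d$ | $\overline f$ |
|---|---|---|---|---|
| 1 | $\zeta^2$ | $-2\zeta$ | $-\zeta$ | $8\zeta$ |
| 2 | $\zeta^4/3$ | $-4\zeta/3$ | $-\zeta$ | $2\zeta$ |
| 3 | $\zeta^8/7$ | $-8\zeta/7$ | $-\zeta$ | $2\zeta/7$ |
| 4 | $\zeta^{16}/15$ | $-16\zeta/15$ | $-\zeta$ | $-2\zeta/5$ |

For $q\le3$ the interval $[\widetilde f_d,\overline f]$ contains the optimal value, although no dual optimal solution exists. For $q=4$ it misses the optimal value at every accuracy. For instance, $\zeta=1/4$ gives a residual below $2\cdot10^{-11}$ and the false enclosure $[-0.25,-0.1]$.

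Now append the redundant equation $\sum_k(X_k)_{22}=0$ and give it the multiplier zero. The values in (6) do not change, but a single facial reduction step now restores strict feasibility. Hence no function of the ordinary singularity degree is a sufficient safety factor.

The pattern of the first row is visible in the data reported in [7] for the SDPLIB problem *hinf12*. There $\widetilde f_p=-1.56488$, $\widetilde f_d=-0.78304$ and $\overline f=6.25348$, which is close to $-2\zeta$, $-\zeta$ and $8\zeta$ with $\zeta=0.783$. This observation motivated our question. We make no claim about the exact value of that problem.

## 3 Basic Theory

The matrices in (1) are real, symmetric and of order $s$. A block diagonal problem is regarded as having one block. An *approximation* is a pair $(X,y)$ with $X\succeq0$ and $y\in\mathbf R^m$. We put

$$
\sigma:=\max\{0,-\lambda_{\min}(D(y))\},\qquad Z:=D(y)+\sigma I\succeq0,
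$$

so that $\sigma=0$ means dual feasibility. It is convenient to treat the shift as one more variable by setting

$$y_{m+1}:=\sigma,\qquad A_{m+1}:=-I,\qquad b_{m+1}:=0,\qquad r_{m+1}:=\operatorname{trace}X.$$

The objective values, the complementarity and the weighted residual are

$$
\widetilde f_p:=\langle C,X\rangle,\qquad\widetilde f_d:=b^Ty,\qquad G:=\langle X,Z\rangle,\qquad T:=\sum_{i=1}^{m+1}|y_ir_i|.
$$

They satisfy

$$\widetilde f_p-\widetilde f_d=G-\sum_{i=1}^{m+1}y_ir_i.\tag{7}$$

We measure the accuracy of the approximation by

$$\varepsilon:=\sum_{i=1}^m|r_i|+\sigma+G+T.$$

Weak verification returns the upper bound (3) and the lower bound

$$\underline f:=\widetilde f_d-\mu\,s\,\sigma\,\lambda_{\max}(X).$$

As in the experiments of [7], the number of negative eigenvalues is estimated here by $s$. We work in exact arithmetic, since outward rounding only enlarges the enclosure.

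Next we recall facial reduction [4]. Symmetric matrices $B_1,\dots,B_k$ form a *reducing sequence* if, starting with $V_0=\mathbf R^s$, the quadratic form of each $B_j$ is positive semidefinite and not identically zero on $V_{j-1}$, where

$$V_j:=\{v\in V_{j-1}:v^TB_jv=0\}.$$

Let $q_p$ and $q_d$ be the largest lengths of reducing sequences in the spaces

$$
\mathcal L_p:=\Big\{\sum_{i=1}^m d_iA_i:\ b^Td=0\Big\}\quad\text{and}\quad\mathcal L_d:=\{C,A_1,\dots,A_m\}^\perp,
$$

respectively. For feasible problems these are the *maximum singularity degrees* of the primal and the dual constraints; see Hu [6]. Each vanishes under the corresponding Slater condition. The members of a reducing sequence are linearly independent, so $q_p\le m-1$ if $b\ne0$.

Both main theorems follow from the next lemma. Sequence indices are suppressed throughout.

**Lemma 1** *Consider a sequence of approximations with $\varepsilon\to0$ and $\widetilde f_d\to f\in\mathbf R$, and assume that $\Theta:=|f-\widetilde f_d|+G+T>0$. Along a subsequence the limits*

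$$
\delta_p=\lim\frac{f-\widetilde f_p}{\Theta},\quad\delta_d=\lim\frac{f-\widetilde f_d}{\Theta},\quad g=\lim\frac G\Theta,\quad\theta_i=\lim\frac{y_ir_i}{\Theta}
$$

*exist and satisfy*

$$|\delta_d|+g+\|\theta\|_1=1,\qquad\delta_p=\delta_d-g+\sum_{i=1}^{m+1}\theta_i,\tag{8}$$

*and there are exponents $\alpha_1,\dots,\alpha_{m+1}$ such that*

$$(t-1)\,\delta_p\le g+\sum_{i=1}^{m+1}(t^{\alpha_i}-1)\,\theta_i\qquad\text{for all }t>0.\tag{9}$$

*The exponents can be chosen in $[1-2^q,2^q]$ with $q=\min\{q_p+q_d,m\}$. If $\sigma=0$ along the sequence, they can be chosen in $[0,2^{q_p}]$.*

By (8), inequality (9) is equivalent to

$$(1-t^{-1})\,\delta_d\le g+\sum_{i=1}^{m+1}(t^{\alpha_i-1}-1)\,\theta_i.\tag{10}$$

For $N\ge1$ and $\kappa\ge0$ we define the *critical factor*

$$\mu_N(\kappa):=\inf_{t>1}\frac{\kappa+t^N-1}{t-1}.$$

Then $\mu_N(0)=N$, and $\mu_N(\kappa)\to N$ as $\kappa\to0$. Moreover, $\mu_2(\kappa)=2+2\sqrt\kappa$.

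**Theorem 1** *Let $f_d^*$ be finite, $N=2^{q_p}$, $\kappa\ge0$ and $\mu>\mu_N(\kappa)$. Then there is an $\varepsilon_0>0$ such that every approximation with*

$$\sigma=0,\qquad G\le\kappa T,\qquad\varepsilon\le\varepsilon_0$$

*satisfies $\underline f\le f_d^*\le\overline f$. For every value $q_p\ge1$ there is a problem for which this conclusion fails whenever $\mu<\mu_N(\kappa)$.*

No boundedness qualification is assumed. The problem may have a duality gap, and the primal problem may be infeasible. The condition $G\le\kappa T$ can be checked on the computed approximation. For example, if $q_p=1$, the factor $\mu=10$ admits every $\kappa<16$.

The threshold $\varepsilon_0$ cannot be bounded below in terms of the dimensions and the norm of the data. To see this, minimize $-x_1$ subject to $\eta x_1=0$, $x_1+x_2=1$, $x\ge0$, with $\eta>0$. The optimal value is zero. The approximation $x=(1,0)$, $y=(0,-1)$ has $G=T=0$ and $\varepsilon=\eta$, and it gives $\overline f=-1$.

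**Proof.** The lower bound $\underline f=\widetilde f_d$ is valid because $y$ is feasible. Suppose that no $\varepsilon_0$ exists. Then there is a sequence of approximations with

$$\sigma=0,\qquad G\le\kappa T,\qquad\varepsilon\to0,\qquad f_d^*-\widetilde f_p>\mu T.$$

From (2) we obtain $\liminf\widetilde f_p\ge f_d^*$. Together with (7) and $\widetilde f_d\le f_d^*$, this gives $\widetilde f_d\to f_d^*$. Also $\Theta>0$, since otherwise $T=0$ and $\widetilde f_p=\widetilde f_d=f_d^*$.

We apply Lemma 1. The limits satisfy $g\le\kappa\|\theta\|_1$ and $\delta_p\ge\mu\|\theta\|_1$. For $t>1$ we have $0\le t^{\alpha_i}-1\le t^N-1$, so (9) yields

$$\mu\|\theta\|_1\le\delta_p\le\mu_N(\kappa)\|\theta\|_1.$$

Hence $\theta=0$ and $g=\delta_p=0$, which contradicts (8).

For sharpness, consider problem (4). It has $m=q+1$, so $q_p\le q$. The coefficient matrices of $y_q,\dots,y_1$ in (4) form a reducing sequence, so $q_p=q$. The second expression in (6) vanishes at $t=1$ and tends to infinity with $t$. Choose $t\ge1$ such that it equals $\kappa$. If $t>1$, then

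$$\mu_N(\kappa)\le\frac{\kappa+t^N-1}{t-1}=Nt^{N-1},$$

and if $t=1$, then $\mu_N(\kappa)=N$. By (6), every $\mu<\mu_N(\kappa)$ gives $\overline f<f_d^*$ for all $\zeta>0$, while $\varepsilon\to0$ as $\zeta\to0$. ∎

The second theorem allows violations of both primal and dual feasibility.

**Theorem 2** *Let $f^*:=f_p^*=f_d^*$ be finite, and let $N=2^{\min\{q_p+q_d,\,m\}}$.*

*(i) For every $c>2N$ there is an $\varepsilon_0>0$ such that every approximation with $\varepsilon\le\varepsilon_0$ satisfies*

$$|f^*-\widetilde f_d|\le c\,(G+T).$$

*(ii) For every $c>N$ there is an $\varepsilon_0>0$ such that every approximation with $\varepsilon\le\varepsilon_0$ and $G\le\varepsilon_0T$ satisfies*

$$\max\{|f^*-\widetilde f_p|,\ |f^*-\widetilde f_d|\}\le c\,T.$$

*(iii) For every $m\ge1$ there is a problem with $m$ equations and $f_p^*=f_d^*=0$ for which the conclusion of (ii) fails whenever $c<2^m$.*

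Neither optimal value has to be attained. For $\mu\ge1$, identity (7) gives $\overline f-\underline f\ge G+(\mu-1)T$. So for $\mu\ge2$, part (i) bounds the true error by $c\,(\overline f-\underline f)$. This width, divided by the norm of the data, is the residual that [7] proposes for termination. Thus, for zero duality gap, that residual remains an asymptotic forward error bound up to the factor $c$, even if both boundedness qualifications fail.

The bound $2^m$ does not depend on the order of the matrices. Convexity alone would not give such a bound. Maximizing $-z$ over the planar convex set $\{z>0,\ y\ge z^{-k}\}$, with a residual in the coefficient of $y$, requires the factor $k+1$.

**Proof.** Consider any sequence with $\varepsilon\to0$. Every primal feasible $X'$ satisfies

$$0\le\langle X',Z\rangle=\langle C,X'\rangle-\widetilde f_d+\sigma\operatorname{trace}X',$$

so $\limsup\widetilde f_d\le f^*$. With (2) and (7) we obtain $\widetilde f_d\to f^*$. An approximation that violates the estimate in (i) or (ii) has $\Theta>0$. Hence Lemma 1 applies to a sequence of counterexamples.

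(i) For such a sequence, $|\delta_d|\ge c(g+\|\theta\|_1)$. Put $\eta=1/(2N)$ and choose $t$ with $1-t^{-1}=\eta\operatorname{sign}\delta_d$. Since $|\alpha_i-1|\le N$, Bernoulli's inequality gives

$$|t^{\alpha_i-1}-1|\le(1-\eta)^{-N}-1\le1.$$

Now (10) yields $|\delta_d|\le2N(g+\|\theta\|_1)$. Thus $g$, $\theta$ and $\delta_d$ all vanish, contradicting (8).

(ii) Here $g=0$ and $\max\{|\delta_p|,|\delta_d|\}\ge c\|\theta\|_1$. Inequalities (9) and (10) are equalities at $t=1$. Differentiating there, we find

$$\delta_p=\sum_i\alpha_i\theta_i,\qquad\delta_d=\sum_i(\alpha_i-1)\theta_i.$$

Both numbers have modulus at most $N\|\theta\|_1$. Again $\theta=0$ and $\delta_d=0$, contradicting (8).

(iii) Maximize $y_m$ subject to

$$\begin{pmatrix}1&y_k\\y_k&y_{k-1}\end{pmatrix}\succeq0\quad(k=1,\dots,m),\qquad y_0:=0.$$

Only $y=0$ is feasible, so $f_d^*=0$. For $\sigma>0$ define

$$
y_k=\sqrt{(1+\sigma)(y_{k-1}+\sigma)},\qquad X_k=\Big(\prod_{j=k}^m\frac{1+\sigma}{2y_j}\Big)v_kv_k^T,\quad v_k=\begin{pmatrix}-y_k/(1+\sigma)\\1\end{pmatrix}.
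$$

The $k$th block of $D(y)+\sigma I$ is positive semidefinite and annihilates $v_k$. Hence $\sigma$ is the shift of this approximation, and $G=0$. The primal equations

$$2(X_k)_{12}+(X_{k+1})_{22}=0\quad(k<m),\qquad-2(X_m)_{12}=1$$

hold exactly. As $\sigma\to0$ we have $y_k\sim\sigma^{2^{-k}}$, and therefore

$$T=\sigma\operatorname{trace}X\sim2^{-m}\sigma^{2^{-m}}\sim2^{-m}\widetilde f_d.$$

Finally, $\widetilde f_p=\widetilde f_d-T\to0$ shows that $f_p^*=0$. ∎

## 4 Orders of Magnitude

In this section we prove Lemma 1. We split $y$ into terms of different magnitudes and rescale $X$ and $Z$ so that both converge. The limit of $Z$ admits a family of congruences, which produces (9). A determinant estimate then bounds the exponents.

We pass to subsequences freely, and write $a\asymp a'$ if $a=O(a')$ and $a'=O(a)$.

**Lemma 2** *Every sequence in a Euclidean space has a subsequence of the form*

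$$x=\sum_{k\in K}w_kd_k,\qquad w_k>0,\quad w_0=1,\quad w_{k+1}/w_k\to0,\tag{11}$$

*where $K$ is a finite interval of integers containing $0$, the vectors $d_k$ are fixed, and those with $k\ne0$ are orthonormal.*

Thus negative indices belong to divergent terms and positive indices to vanishing terms. A linear functional of $x$ is either identically zero or asymptotically equal to its first nonzero term in (11). In particular, if it stays bounded, it annihilates all $d_k$ with $k<0$.

**Proof.** Unless $x=0$ along a subsequence, we may assume $x/\|x\|\to d$. Then $x=wd+x'$ with $w>0$, $x'\perp d$ and $\|x'\|=o(w)$. Repeating this in $d^\perp$, we write $x$ as a combination of fixed orthonormal vectors in which each coefficient is negligible compared with the preceding one. We may assume that all coefficients converge in $[0,\infty]$.

The terms with infinite limit receive the negative indices. The sum of the other terms converges to a vector $d_0$. Its difference from $d_0$ tends to zero and is orthogonal to the divergent directions. The same procedure applied to this difference gives the terms with positive indices. ∎

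**Lemma 3** *Let $Z=\sum_{k\in K}w_kZ_k\succeq0$, with weights as in (11) and fixed symmetric matrices $Z_k$. Put*

$$V_k:=\{v\in\mathbf R^s:v^TZ_jv=0\text{ for all }j\in K,\ j\le k\},\qquad J:=\{k\in K:V_k\ne V_{k-1}\}.$$

*(i) The $V_k$ are subspaces, and $(Z_k)_{k\in J}$ is a reducing sequence. For $v\in V_{k-1}\setminus V_k$ we have $v^TZv\asymp w_k$.*

*(ii) Let $P_j$ be the orthogonal projector onto $V_{j-1}\cap V_j^\perp$. Then $Z_j$ is positive definite on the range of $P_j$, and $Z_k=\sum_{j,j'\in J}P_jZ_kP_{j'}$.*

*(iii) If $P_jZ_kP_{j'}\ne0$, then $w_k^2=O(w_jw_{j'})$.*

**Proof.** For $v\in V_{k-1}$ we have $0\le v^TZv/w_k\to v^TZ_kv$. By induction on $k$, this proves (i) and the first assertion of (ii). If $v$ lies in the last subspace $V_{\max K}$, then $v^TZv=0$ and hence $Zv=0$. Since the weights have different orders, $Z_kv=0$ for all $k$. This proves the rest of (ii).

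For (iii), choose $v$ and $v'$ in the ranges of $P_j$ and $P_{j'}$ with $v^TZ_kv'\ne0$. Then $w_k=O(|v^TZv'|)$, and

$$(v^TZv')^2\le(v^TZv)(v'^TZv')=O(w_jw_{j'}).\qquad∎$$

The next lemma is the source of the constant $2^q$. In a triple $(j,j',k)$ we call $j$ and $j'$ the *ends*.

**Lemma 4** *Let $u_k$, $k\in K$, be real numbers, and let $\mathcal R$ be a set of triples $(j,j',k)$ with $u_j+u_{j'}=2u_k$. Suppose that at most $q$ indices $j$ with $u_j\notin[0,1]$ occur as ends in $\mathcal R$. Then there are numbers $h_k\in[1-2^q,2^q]$ such that*

$$h_j+h_{j'}=2h_k\quad\text{for }(j,j',k)\in\mathcal R,\qquad h_k=u_k\quad\text{whenever }u_k\in[0,1].$$

*If $u_j\ge0$ for all ends $j$, then all $h_k$ can be chosen nonnegative.*

**Proof.** Fix $h_k=u_k$ whenever $u_k\in[0,1]$. Let $F$ be the set of the remaining ends, so that $|F|\le q$. The numbers $h_j$, $j\in F$, are our unknowns.

An index $k$ that is neither fixed nor in $F$ occurs only in the third position. We eliminate it by requiring that $h_j+h_{j'}$ have the same value for all triples $(j,j',k)\in\mathcal R$. Every equation of the resulting system has the form

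$$(a_1-a_2)+(a_3-a_4)=0,$$

where each $a_i$ is an unknown or a constant in $[0,1]$.

For $j\in F$ we add the inequality $h_j\ge1$ if $u_j>1$, and $h_j\le0$ if $u_j<0$. The polyhedron so defined contains $(u_j)_{j\in F}$ and contains no line. If $F\ne\emptyset$, it therefore has a vertex $h$. This vertex solves a nonsingular system $Mh+c=0$ of order $|F|$ with an integer matrix $M$. Each equation of this system is a sum of at most two differences $a_1-a_2$.

Consider the rows of the augmented matrix $(M\mid c)$. An unknown is represented by a unit vector. A constant in $[0,1]$ is represented by a convex combination of zero and the last unit vector. So each difference is represented by a convex combination of rows that have at most one entry $1$, at most one entry $-1$, and zeros otherwise. Matrices with such rows are totally unimodular. By multilinearity, every minor of order $|F|$ of $(M\mid c)$ has modulus at most $2^{|F|}$.

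Since $|\det M|\ge1$, Cramer's rule gives $|h_j|\le2^q$. The numbers $1-h_j$ solve a system of the same kind, so $|1-h_j|\le2^q$ as well.

The eliminated $h_k$ are now defined as the corresponding midpoints, and any index still without a value receives $h_k=1$. These values lie in the stated interval. If $u_j\ge0$ for all ends, then $h_j\ge0$ for all ends, and hence all $h_k$ are nonnegative. ∎

**Proof of Lemma 1.** The quotients are bounded, so the limits exist along a subsequence, and (8) follows from (7). If $\delta_d=0$, then (10) holds with all $\alpha_i=1$. Let $\delta_d\ne0$.

*Step 1: expansion.* By Lemma 2 we may write $(y_1,\dots,y_{m+1})=\sum_{k\in K}w_kd_k$. Then $Z=\sum w_kZ_k$ with

$$Z_0=C-\sum_{i=1}^{m+1}d_{0i}A_i,\qquad Z_k=-\sum_{i=1}^{m+1}d_{ki}A_i\quad(k\ne0).$$

Since $\sigma$ and $b^Ty$ are bounded, $Z_k\in\mathcal L_p$ for $k<0$. Moreover, $b^Td_k=0$ for $k<0$ and $b^Td_0=f$. Because $\delta_d\ne0$, there is a smallest index $\ell>0$ with $b^Td_\ell\ne0$. It satisfies

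$$w_\ell\asymp\Theta,\qquad-w_\ell\,b^Td_\ell/\Theta\to\delta_d.$$

Let $k(i)$ be the smallest $k$ with $d_{ki}\ne0$, and put $k(i)=0$ if there is none. Then $w_kd_{ki}r_i/\Theta$ tends to $\theta_i$ for $k=k(i)$, and to zero for all other $k$. For $k\ne0$ we have $\langle X,Z_k\rangle=d_k^T(r-b)$. Consequently the limits $\beta_k:=\lim w_k\langle X,Z_k\rangle/\Theta$ exist, and

$$
\beta_k=\sum_{i:\,k(i)=k}\theta_i\quad(k\ne0,\ell),\qquad\beta_\ell=\delta_d+\sum_{i:\,k(i)=\ell}\theta_i,\qquad\sum_{k\in K}\beta_k=g.\tag{12}
$$

*Step 2: the limit of $Z$.* We may assume that all quotients $w_k/\sqrt{w_jw_{j'}}$ converge to limits $\gamma_{jj'k}\in[0,\infty]$. Call $(j,j',k)$ *balanced* if $0<\gamma_{jj'k}<\infty$. In a balanced triple, either $j=j'=k$, or $k$ lies strictly between $j$ and $j'$.

With the projectors of Lemma 3, put

$$\Delta=\sum_{j\in J}w_j^{1/2}P_j,\qquad\Delta^+=\sum_{j\in J}w_j^{-1/2}P_j.$$

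By Lemma 3(iii),

$$w_k\Delta^+Z_k\Delta^+\to\overline Z_k:=\sum\gamma_{jj'k}P_jZ_kP_{j'},$$

where the sum runs over all $j,j'\in J$ for which $(j,j',k)$ is balanced. The matrix $\overline Z:=\sum_k\overline Z_k$ is the limit of $\Delta^+Z\Delta^+$, so it is positive semidefinite.

We need the following observation. Let $Y\succeq0$ be nonzero, with range contained in that of $\Delta$, and let $j$ be the largest index with $P_jYP_j\ne0$. Then

$$\langle Y,\overline Z_j\rangle=\langle Y,P_jZ_jP_j\rangle>0.\tag{13}$$

Indeed, every balanced triple with third entry $j$, other than $(j,j,j)$, has an end larger than $j$. The projector of that end annihilates $Y$.

*Step 3: the limit of $X$.* By Lemma 3(ii),

$$w_k\langle X,Z_k\rangle=\langle\Delta X\Delta,\ w_k\Delta^+Z_k\Delta^+\rangle.$$

The left side is $O(\Theta)$ by Step 1. Suppose that $\|\Delta X\Delta\|/\Theta\to\infty$ along a subsequence. Then a limit point of $\Delta X\Delta/\|\Delta X\Delta\|$ is orthogonal to all $\overline Z_k$, contrary to (13). Hence we may assume

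$$\Delta X\Delta/\Theta\to\overline X\succeq0,\qquad\beta_k=\langle\overline X,\overline Z_k\rangle.$$

Call $j\in J$ *active* if $P_j\overline XP_j\ne0$. The projectors of all other indices annihilate $\overline X$.

*Step 4: counting the active indices outside $[0,\ell]$.* There are at most $m$ of them, because $K\setminus\{0\}$ has at most $m+1$ elements and contains $\ell$. At most $q_p$ of them are negative, because the $Z_j$ with $j\in J$ and $j<0$ form a reducing sequence in $\mathcal L_p$.

Suppose that $\sigma=0$ along the sequence. Then $d_{k,m+1}=0$ for all $k$, so $d_k^T(r-b)$ is bounded. For $k>\ell$ we have $w_k=o(\Theta)$, and hence $\beta_k=0$. By (13), no index larger than $\ell$ is active.

In general, at most $q_d$ indices larger than $\ell$ are active. For such an index $j$, choose $v_j$ in the range of $P_j$ with $v_j^T\overline Xv_j>0$. Then

$$v_j^TXv_j\asymp\Theta/w_j\to\infty,$$

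and these orders of magnitude differ for different $j$. Expand $X=\sum_k\omega_kB_k$ according to Lemma 2. Since $\langle C,X\rangle$ and $\langle A_1,X\rangle,\dots,\langle A_m,X\rangle$ are bounded, $B_k\in\mathcal L_d$ for $k<0$. By Lemma 3(i), applied to $X$, each $v_j^TXv_j$ has the order of some $\omega_k$ with $k<0$ for which $B_k$ belongs to the reducing sequence of $X$. There are at most $q_d$ such $k$.

*Step 5: the exponents.* Consider the equations $u_j+u_{j'}=2u_k$ for all balanced triples. The vector $(\log w_k)_{k\in K}$ satisfies them up to bounded errors, so it has bounded distance from their solution space. Since $\log w_k-\log w_{k+1}\to\infty$, its projection onto this space is eventually strictly decreasing in $k$.

Constant vectors are also solutions. After an affine normalization we thus obtain a fixed, strictly decreasing solution $u$ with $u_0=1$ and $u_\ell=0$. In particular, $u_k\in[0,1]$ exactly when $0\le k\le\ell$.

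Let $\mathcal R$ be the set of balanced triples with two active ends. By Step 4 and Lemma 4, there are numbers $h_k$ in the interval claimed in Lemma 1 such that $h_0=1$, $h_\ell=0$, and $h_j+h_{j'}=2h_k$ on $\mathcal R$. For $t>0$ put $\Gamma=\sum_{j\text{ active}}t^{h_j/2}P_j$. Then

$$
0\le\langle\overline X,\Gamma\overline Z\Gamma\rangle=\sum_{(j,j',k)\in\mathcal R}t^{h_k}\gamma_{jj'k}\operatorname{trace}(\overline XP_jZ_kP_{j'})=\sum_{k\in K}t^{h_k}\beta_k.
$$

By (12), the last sum equals

$$tg+(1-t)\delta_d+\sum_{i=1}^{m+1}(t^{h_{k(i)}}-t)\,\theta_i.$$

Division by $t$ gives (10) with $\alpha_i=h_{k(i)}$. ∎

## 5 Interior Point Iterates

Theorem 1 requires that $T$ be small and that $G$ be controlled by $T$. Neither condition has to be assumed for iterates that reduce infeasibility and complementarity at the same rate.

Fix $X^0\succ0$, and let $r^0\in\mathbf R^m$ be its residual. In this section and the next, $r$ and $y$ have $m$ components. A *path sequence* is a sequence of approximations with

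$$\sigma=0,\qquad r=\tau r^0,\qquad G=O(\tau),\qquad0<\tau\to0.\tag{14}$$

Points on the infeasible central path (see Potra and Sheng [14]) have this form if the path starts from a strictly feasible dual point.

**Corollary 5.1** *Let $A_1,\dots,A_m$ be linearly independent, let $f_d^*$ be finite, and let $\mu>2^{q_p}$. Along every path sequence $\overline f-\underline f\to0$, and all but finitely many members satisfy $\underline f\le f_d^*\le\overline f$.*

**Proof.** From (14) we obtain

$$y^Tr=\tau\big(\widetilde f_d-\langle C,X^0\rangle+\langle Z,X^0\rangle\big).\tag{15}$$

With (7) this gives

$$(1-\tau)(f_d^*-\widetilde f_d)+\tau\langle Z,X^0\rangle=f_d^*-\widetilde f_p+O(\tau).$$

Both terms on the left are nonnegative for $\tau<1$. By (2), the upper limit of the right side is at most zero. Hence $\widetilde f_d\to f_d^*$ and $\tau\langle Z,X^0\rangle\to0$. Linear independence implies $\|y\|=O(1+\langle Z,X^0\rangle)$. Therefore $T=O(\tau\|y\|)\to0$, so that $\varepsilon\to0$ and $\overline f-\underline f\to0$.

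Suppose that $\overline f<f_d^*$ along a subsequence. We may assume that either $y$ converges or $\|y\|\to\infty$.

If $y\to y^*$, then $y^*$ is optimal. Since $\mu>1$, eventually $|y_i^*|\le\mu|y_i|$ for all $i$, and (2) gives $f_d^*\le\overline f$.

If $\|y\|\to\infty$, then $\langle Z,X^0\rangle\to\infty$, and (15) shows that

$$T/\tau\ge y^Tr/\tau\to\infty.\tag{16}$$

Thus $G=o(T)$. Theorem 1, with $\kappa>0$ so small that $\mu_N(\kappa)<\mu$, again gives $f_d^*\le\overline f$ eventually. In both cases we have a contradiction. ∎

## 6 Graph Partitioning Problems

We now determine the critical factor for the equicut relaxation of Gruber and Rendl [5], the main application in [7]. Let $n\ge4$ be even, let $L$ be the Laplace matrix of real edge weights $a_{ij}$, $1\le i<j\le n$, and let $e$ be the vector of ones. With $C=L/4$, the relaxation is

$$f^*=\min\{\langle C,X\rangle:\ \operatorname{diag}(X)=e,\ e^TXe=0,\ X\succeq0\}.\tag{17}$$

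Its feasible matrices of rank one correspond to the equicuts. The dual problem maximizes $y_1+\dots+y_n$ subject to

$$D(y)=C-\operatorname{Diag}(y_1,\dots,y_n)-y_{n+1}ee^T\succeq0.$$

It is strictly feasible, so there is no duality gap. The constraint matrices are linearly independent.

**Theorem 3** *(i) For all weights, $q_p=1$. Hence for every $\mu>2$ the enclosure of $f^*$ is eventually correct along every path sequence.*

*(ii) There is a set of measure zero in $\mathbf R^{\binom n2}$ such that the following holds for all weights outside it. If (17) has an optimal solution of rank at least two, then the dual optimum is not attained. Moreover, along every path sequence, eventually $\widetilde f_p<\widetilde f_d$, and*

$$\widetilde f_d-\widetilde f_p\sim T,\qquad f^*=2\widetilde f_d-\widetilde f_p+o(T).\tag{18}$$

*In particular, for every $\mu<2$ the enclosure is eventually false.*

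The rank assumption holds whenever the relaxation is not exact, that is, whenever $f^*$ is smaller than the minimum weight of an equicut. Such weights form an open set, which is nonempty for $n\ge6$. Indeed, three unit vectors with sum zero, their negatives, and further antipodal pairs have a feasible Gram matrix with $X_{12}+X_{13}+X_{23}=-3/2$. For every cut this sum is at least $-1$.

Formula (18) says that the violation of weak duality is asymptotically equal to the true error of $\widetilde f_d$. The extrapolated value $2\widetilde f_d-\widetilde f_p$ needs only one iterate, and its error is negligible compared with that of either objective value.

**Proof.** (i) The matrix $\widehat X=(nI-ee^T)/(n-1)$ is feasible and has range $e^\perp$. It is orthogonal to $\mathcal L_p$. By induction, every subspace $V_j$ of a reducing sequence in $\mathcal L_p$ contains $e^\perp$. Hence $q_p\le1$, and the matrix $ee^T$ gives equality. Corollary 5.1 applies.

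(ii) *The exceptional weights.* For $2\le k\le n-1$, let $\mathcal M_k$ be the set of $n\times k$ matrices $V$ of rank $k$ whose rows $v_i$ are unit vectors with sum zero. The rows are not all parallel, so their orthogonal complements span $\mathbf R^k$. Hence $V\mapsto\sum v_i$ is a submersion on the product of unit spheres at these points, and $\mathcal M_k$ is a manifold of dimension $n(k-1)-k$.

The pairs $(V,S)$ with $V\in\mathcal M_k$, $S$ symmetric and $SV=0$ form a vector bundle with fibres of dimension $\binom{n-k+1}2$. Map each pair to the off-diagonal part of $-4S$. This map is invariant under the free action $V\mapsto VQ$ of the orthogonal group. Its rank is therefore at most

$$n(k-1)-k+\binom{n-k+1}2-\binom k2=\binom n2-k.$$

By Sard's theorem its image has measure zero. We exclude these images for all $k$. For the remaining weights, $(C-\operatorname{Diag}(\lambda))V\ne0$ for all $V\in\mathcal M_k$ and all $\lambda\in\mathbf R^n$.

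*Nonattainment.* Write an optimal solution of rank $k\ge2$ as $VV^T$ with $V\in\mathcal M_k$. For some $i$, the $i$th row of $CV$ is not a multiple of $v_i$. Rotate $v_i$ through the angle $\eta$ in a descent direction of the objective. This gives Gram matrices $X(\eta)$ with unit diagonal and

$$\langle C,X(\eta)\rangle\le f^*-c\eta,\qquad e^TX(\eta)e\le\eta^2$$

for some $c>0$ and all small $\eta>0$. For every dual feasible $y$, the inequality $\langle D(y),X(\eta)\rangle\ge0$ implies

$$f^*-b^Ty\ge c\eta-|y_{n+1}|\eta^2.\tag{19}$$

The right side is positive for small $\eta$, so the dual optimum is not attained.

*The size of $T$.* On a set of dual feasible points on which $b^Ty$ is bounded, the components $y_1,\dots,y_n$ are bounded. To see this, note that $\langle D(y),\widehat X\rangle=\langle C,\widehat X\rangle-b^Ty$ is bounded. So the quadratic form of $D(y)$ is bounded on the unit ball of $e^\perp$. Differences of coordinate vectors then bound all sums $y_i+y_j$ with $i<j\le n$, which suffices because $n\ge3$.

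Along a path sequence $\widetilde f_d\to f^*$, so nonattainment forces $\|y\|\to\infty$. Since $e^TD(y)e\ge0$ bounds $y_{n+1}$ from above, $R:=-y_{n+1}\to+\infty$. Put $\rho:=e^TXe=-r_{n+1}$. Then $T$, $y^Tr$ and $\widetilde f_d-\widetilde f_p$ are all equal to $R\rho+O(\tau)$. By (16), $\tau=o(T)$. This proves the first relation in (18).

*The size of the error.* Part (i) gives $\limsup(f^*-\widetilde f_p)/T\le2$. For the converse, define

$$\varphi(R):=f^*-\max\{b^Ty:\ D(y)\succeq0,\ y_{n+1}=-R\}.$$

The maximum exists because $y_i\le C_{ii}+R$ for $i\le n$. The function $\varphi$ is semialgebraic and decreases to zero. By (19), $\varphi(R)\ge c^2/(4R)$ for large $R$. A semialgebraic function that is positive near infinity is asymptotic to a positive multiple of a rational power (see [2]). Hence $\varphi(R)\sim aR^{-\gamma}$ with $a>0$ and $0<\gamma\le1$.

Fix $t\in(0,1)$. We apply (2) to a maximizer for $\varphi(tR)$, whose first $n$ components stay bounded, and use $f^*-\widetilde f_d\ge\varphi(R)$. This yields

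$$\varphi(R)+T+o(T)\le f^*-\widetilde f_p\le\varphi(tR)+tT+o(T).\tag{20}$$

Comparing the outer terms, we obtain

$$\liminf\frac{\varphi(R)}T\ge\frac{1-t}{t^{-\gamma}-1}\ge t.$$

Letting $t\to1$, the left inequality in (20) gives $\liminf(f^*-\widetilde f_p)/T\ge2$. Thus $f^*-\widetilde f_p\sim2T$, which completes the proof of (18). Finally, $\overline f-f^*=(\mu-2+o(1))T$ is eventually negative for $\mu<2$. ∎

## 7 Conclusion

Weak verification does not need an optimal solution of the computed order of magnitude, or any optimal solution at all. For a finite dual optimal value and sufficiently accurate, nearly complementary, dual feasible approximations, it needs a safety factor that doubles with each possible step of facial reduction. Along path sequences for the equicut relaxation every factor above 2 suffices, while a problem with five equations already defeats the factor 10.

The constant of Theorem 1 is sharp for every $q_p\ge1$, and that of Theorem 2(ii) is sharp as a function of $m$. We do not know whether the exponent $q_p+q_d$ in Theorem 2 can be lowered when both degrees are positive.
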